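# Two-sided bias bounds for random sums rounded to non-uniformly spaced sets

Claude

*Autonomous unpublished manuscript*

## Summary

We add $n$ independent copies of a random variable $X$ with $\mathbb E|X|^3<\infty$, rounding each partial sum to the nearest point of a set whose gaps are at most $2\epsilon$. For a bounded unimodal density, the moment bound of Chen (2021) shows that the result has bias $O(n\epsilon^2)$. We determine how far this can be improved for smooth densities and for a family containing the uniform and semicircle laws.

Let $a_n=\sqrt n$ if $\mathbb E[X]=0$, and $a_n=1$ otherwise. Suppose the density is not even and has three derivatives integrable against $1+|x|$. Then the largest bias over all sets has order $a_n\epsilon^2+n\epsilon^4$, uniformly in $n$ and small $\epsilon$. If the density is even and has five such derivatives, the order is $\sqrt n\,\epsilon^2+n\epsilon^6$. The lower bounds use periodic sets on which rounding pushes the sum steadily in one direction. For centered normal summands, it follows that round to nearest has smaller worst-case mean square error than stochastic rounding until $n$ is of order $\epsilon^{-10}$, and larger error afterwards.

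## 1 Introduction

A running total kept in low precision is rounded after every addition. Errors with mean zero typically accumulate like the square root of the number of terms, whereas a bias accumulates linearly. A bias that is invisible in one operation may therefore dominate a long computation.

The effect of one rounding to a uniform grid has been studied since Sheppard (1897). Chen (2021) removed the assumption of uniform spacing. Under shape conditions on the density, he showed that rounding errors of size $\epsilon$ change moments by only $O(\epsilon^2)$. He also observed that round to nearest has smaller absolute error moments than stochastic rounding, which is exactly unbiased. Applied to each of $n$ additions, his estimate bounds the total bias by $O(n\epsilon^2)$. This matches the random part of the error, $\epsilon\sqrt n$, when $n$ is of order $\epsilon^{-2}$.

In this paper we ask whether a fixed set can sustain such a bias. For uniformly distributed summands it can. For sufficiently smooth densities with a finite third moment, the second order biases of successive additions cancel on every set. The largest sustainable bias per addition then has order $\epsilon^4$, or $\epsilon^6$ if the density is even. We construct sets attaining these orders for every such density, so further smoothness does not help.

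Table 1 collects the results. All of them concern independent, identically distributed summands and an absolute bound on the rounding error, which is the case $E(x)=1$ in Chen's notation.

| Law of the summands | Largest bias | Order of $n$ at which stochastic rounding becomes better |
|---|---|---|
| uniform | $n\epsilon^2$ | $\epsilon^{-2}$ |
| semicircle | $a_n\epsilon^2+n\epsilon^{5/2}$ | $\epsilon^{-3}$ |
| smooth density, not even | $a_n\epsilon^2+n\epsilon^4$ | $\epsilon^{-6}$ |
| smooth density, even | $\sqrt n\,\epsilon^2+n\epsilon^6$ | $\epsilon^{-10}$ |

**Table 1.** Exact orders, from Theorems 2 and 3. The last column compares worst-case mean square errors. The smoothness required is stated in Theorem 2.

### 1.1 Related work

For a single rounding to a uniform grid, exact formulas and bounds are given by Janson (2006) and Ushakov and Ushakov (2017). Plaue and Gutzeit (2026) recently found the best constant in the second order bias bound for densities of bounded variation. Such results also describe sums on a uniform grid containing zero, because the successive errors are then independent and identically distributed. On other sets, each error depends on the current total. The best earlier estimate we know for arbitrary sets is the one obtained by iterating Chen (2021).

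In probabilistic rounding error analysis, Higham and Mary (2019, 2020) derive square root growth from models in which the errors have conditional mean zero. Connolly, Higham, and Mary (2021) show that stochastic rounding has this property. We make no such assumption about round to nearest. Roberts, Rosenthal, and Schwartz (1998) study whether the convergence of a Markov chain survives roundoff. Directed motion in asymmetric periodic media is familiar from the theory of ratchets (Reimann, 2002).

Several of our tools are standard. Adding a corrector to obtain a martingale goes back to Gordin (1969), and successive correctors are common in homogenization (Bensoussan, Lions, & Papanicolaou, 1978). We construct them by Banach algebra inversion, as in renewal theory (Essén, 1973). The cancellation of the error over each gap is the basis of Chen's argument. On uniform grids it is usually expressed through periodic Bernoulli functions.

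## 2 Setup

### 2.1 Rounded sums

Let $\mathcal F_\epsilon$ consist of the discrete sets $\mathbb F\subset\mathbb R$, unbounded in both directions, whose gaps are at most $2\epsilon$ and have positive infimum. Write $\operatorname{rd}(x)$ for a nearest point of $\mathbb F$ and $\operatorname{err}(x)=\operatorname{rd}(x)-x$. Thus $|\operatorname{err}|\le\epsilon$.

Let $X,X_1,X_2,\dots$ be independent with density $f$, mean $\mu$ and characteristic function $\varphi$. We assume throughout that $\mathbb E|X|^3<\infty$. The rounded sum, the exact sum and the total error are
$$
S_n=\operatorname{rd}(S_{n-1}+X_n),\qquad T_n=X_1+\dots+X_n,\qquad R_n=S_n-T_n,
$$
where $S_0=T_0=0$. We study
$$
B_n(\epsilon)=\sup_{\mathbb F\in\mathcal F_\epsilon}\big|\mathbb E[R_n]\big|,
\qquad
M_n(\epsilon)=\sup_{\mathbb F\in\mathcal F_\epsilon}\mathbb E[R_n^2]^{1/2}.
$$

Stochastic rounding sends $x$ to one of its two neighbors in $\mathbb F$, using fresh randomness, so that the mean is $x$. We write $M_n^{\rm SR}(\epsilon)$ for the analogue of $M_n(\epsilon)$ under this scheme.

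Put $\nu=1$ if $\mu\ne0$ and $\nu=2$ if $\mu=0$, so that $a_n=n^{(\nu-1)/2}$.

### 2.2 Smoothness of the summands

We write $\|\cdot\|$ for the essential supremum norm. For a function or signed measure $k$, set
$$
\|k\|_*=\int(1+|t|)\,|k|(\mathrm dt),\qquad K_ku(x)=\int u(x+t)\,k(\mathrm dt).
$$
We call $k$ the kernel of $K_k$, and $\int e^{i\xi t}k(\mathrm dt)$ its symbol. We abbreviate $K=K_f$, so $Ku(x)=\mathbb E[u(x+X)]$.

**Definition 1.** The density $f$ has *smoothness* $s\ge1$ if there are constants $C,C_0,C_1,\dots$ such that, for each $\epsilon\in(0,1)$, some $g\in C^\infty(\mathbb R)$ satisfies
$$
\|f-g\|_*\le C\epsilon^s,\qquad \|g^{(j)}\|_*\le C_j\,\epsilon^{-(j-s)_+}\quad(j\ge0).
$$

If $f$ is even, we symmetrize $g$ so that it is even too.

**Lemma 1.** *The density $f$ has smoothness $s$ in each of the following cases.*

*(i) $s$ is a positive integer, and the distributional derivatives $f',\dots,f^{(s)}$ are measures with finite norm $\|\cdot\|_*$.*

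*(ii) $s\ge1$ is real, and $f(x)$ is proportional to $(1-(x-\mu)^2)^{s-1}$ for $|x-\mu|<1$ and vanishes elsewhere.*

*Proof.* Choose $\theta\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $g$ be the convolution of $f$ with $\epsilon^{-1}\theta(\cdot/\epsilon)$.

In case (i), Taylor's formula bounds $f-g$. To bound $g^{(j)}$, place $\min(j,s)$ derivatives on $f$ and the rest on the mollifier. This also covers (ii) for integer $s$.

For the remaining cases of (ii), let $d$ be the distance from $x$ to $\{\mu-1,\mu+1\}$, and let $m=\lceil s\rceil>s$. Where $d\le2\epsilon$, we have $f=O(\epsilon^{s-1})$ and $g^{(j)}=O(\epsilon^{s-1-j})$. Elsewhere, $f-g=O(\epsilon^md^{s-1-m})$ and $g^{(j)}=O(d^{s-1-j})$. Integrating over the bounded supports proves the claim. ∎

From now on $f$ has smoothness $s$, the function $g$ is as in Definition 1, and
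$$
p=\begin{cases}\min(s+1,4),&f\text{ not even},\\ \min(s+1,6),&f\text{ even}.\end{cases}\tag{1}
$$
All estimates hold for $\epsilon\le\epsilon_0$. The number $\epsilon_0>0$, the positive constants $c,C$, and the constants implied by $O$ and $\asymp$ may depend on $f$ and $s$. They do not depend on $n$, $\epsilon$ or $\mathbb F$.

### 2.3 Basic bounds

Define
$$
H=\tfrac12\operatorname{err}^2,\qquad G=\tfrac1{24}\operatorname{err}^4.
$$
Since $|\operatorname{err}|$ is the distance to $\mathbb F$, both functions are Lipschitz. Almost everywhere, $H'=-\operatorname{err}$ and $G'=-\operatorname{err}^3/6$. Taylor's formula and the product rule therefore give, for $u\in C^2$ and $u\in C^4$ respectively,
$$
u\circ\operatorname{rd}-u=-(u'H)'+2u''H+O\big(\epsilon^2\omega(u'')\big),\tag{2}
$$
$$
u\circ\operatorname{rd}-u=-(u'H+u'''G)'+2u''H+2u^{(4)}G+O\big(\epsilon^4\omega(u^{(4)})\big).\tag{3}
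$$
Here $\omega(w)=\sup_{|x-y|\le\epsilon}|w(x)-w(y)|$.

**Lemma 2.**

*(i) If $J$ is bounded and Lipschitz, then $\|KJ'\|\le C\|J\|$.*

*(ii) If $u\in C^2$, then $\|K(u\circ\operatorname{rd}-u)\|\le C\epsilon^2(\|u'\|+\|u''\|)$.*

*(iii) $\|K\operatorname{err}\|\le C\epsilon^2$ and $K(\operatorname{err}^2)\le\epsilon^2/3+C\epsilon^3$. For $\mathbb F=2\epsilon\mathbb Z$, we have $K(\operatorname{err}^2)=\epsilon^2/3+O(\epsilon^3)$.*

*(iv) $M_n^{\rm SR}(\epsilon)=(1+O(\epsilon))\,\epsilon\sqrt{2n/3}$.*

*Proof.* Integration by parts gives $\|K_gJ'\|\le\|g'\|_*\|J\|\le C\|J\|$. Letting $g\to f$ proves (i). Part (ii) follows from (2), and the first bound in (iii) is the case $J=-H$.

Now suppose $0\le w\le\epsilon^2$, and let $\tilde w$ equal the average of $w$ on each gap. Then $w-\tilde w=J'$ with $\|J\|\le2\epsilon^3$, so $Kw=K\tilde w+O(\epsilon^3)$. On a gap of length $h$, the average of $\operatorname{err}^2$ is $h^2/12$. This proves (iii).

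On a gap $[a,b]$ of length $h$, the variance of stochastic rounding is $(x-a)(b-x)$, whose average is $h^2/6$. The errors of this scheme are martingale differences, so their variances add. This gives the upper bound in (iv), and $2\epsilon\mathbb Z$ gives the lower bound. ∎

Part (iii) restates Chen's estimates in the form we need. It implies $B_n(\epsilon)\le Cn\epsilon^2$.

## 3 Higher order bounds for sums

The bias of an addition starting at $x$ is $K\operatorname{err}(x)$. We will express it, up to a small remainder, as the expected decrease of a function of the running total. Such decreases telescope. We first solve the corresponding problem for exact addition.

**Lemma 3.** *There is a linear map $J\mapsto\chi[J]$ from bounded measurable functions to smooth functions such that*
$$
(K-I)\chi[J]=-(K_gJ)',\tag{4}
$$
$$
|\chi[J](x)-\chi[J](y)|\le C\|J\|\big(1+(\nu-1)|x-y|\big),\tag{5}
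$$
$$
\|\chi[J]^{(j)}\|\le C\epsilon^{-(j+1-s)_+}\|J\|\qquad(1\le j\le4).\tag{6}
$$
*It has two further properties.*

*(i) If $J$ is also Lipschitz, then $\chi[J']-\chi[J]'$ is constant.*

*(ii) If $f$ is even and $s\ge3$, then $\chi[J]''=K_kJ$ for an odd function $k$ with $\|k\|_*\le C$.*

*Proof.* We use the following weighted form of Wiener's lemma (Gelfand, Raikov, & Shilov, 1964). If $k$ is a function with $\|k\|_*<\infty$ and the symbol of $I+K_k$ has no real zero, then $(I+K_k)^{-1}=I+K_{\tilde k}$ for a function $\tilde k$ with $\|\tilde k\|_*<\infty$.

By Taylor's formula, $(K-I)u=Uu^{(\nu)}$ whenever $u^{(\nu)}$ is bounded and continuous, where
$$
Uw(x)=\mathbb E\int_0^X(X-t)^{\nu-1}w(x+t)\,\mathrm dt.
$$
The kernel of $U$ has norm $\|\cdot\|_*$ at most $\mathbb E[|X|^\nu+|X|^{\nu+1}]<\infty$. The operator $V=I-K+U$ satisfies $Vw=U(w-w^{(\nu)})$ for smooth $w$ with $w$ and its derivatives bounded. Its symbol is
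$$
\big(1-(i\xi)^\nu\big)\frac{\varphi(\xi)-1}{(i\xi)^\nu}.
$$
For $\xi\ne0$ this is nonzero, because $X$ has a density. At zero it equals $\mu$ if $\nu=1$ and $\mathbb E[X^2]/2$ if $\nu=2$. Wiener's lemma therefore applies to $V$.

Put $W=K_gJ$ and define
$$
\chi[J](x)=V^{-1}W'(x)-\begin{cases}V^{-1}W(x),&\nu=1,\\[2pt] \int_0^xV^{-1}W(y)\,\mathrm dy,&\nu=2.\end{cases}
$$
In both cases $\chi[J]^{(\nu)}=-V^{-1}(W'-W^{(\nu+1)})$. Applying $U$ gives (4). The bounds $\|W^{(j)}\|\le C_j\epsilon^{-(j-s)_+}\|J\|$ give (5) and (6). Property (i) follows from the definition.

If $f$ is even, then $\nu=2$ and the kernel of $V^{-1}$ is even. The kernel of $J\mapsto\chi[J]''$ is its convolution with the odd function $g'-g'''$. This proves (ii). ∎

We next account for the rounding of the argument of $\chi$.

**Lemma 4.** *For each $\mathbb F\in\mathcal F_\epsilon$ there is a function $J$ with $\|J\|\le C\epsilon^4$ such that $\chi=\chi[-H]+\chi[J]$ satisfies*
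$$
\big\|K\operatorname{err}+K(\chi\circ\operatorname{rd})-\chi\big\|\le C\epsilon^p.\tag{7}
$$

*Proof.* Let $\chi_1=\chi[-H]$. By (4), $(K-I)\chi_1=-K_g\operatorname{err}$, so
$$
K\operatorname{err}+K(\chi_1\circ\operatorname{rd})-\chi_1
=(K-K_g)\operatorname{err}+K(\chi_1\circ\operatorname{rd}-\chi_1).\tag{8}
$$
The first term on the right is $O(\epsilon^{s+1})$. By Lemma 2(ii) and (6), the second is $O(\epsilon^{4-(3-s)_+})$. Thus $J=0$ suffices unless $f$ is even and $s>3$.

In that remaining case, Lemma 3(ii) gives $\chi_1''=-K_kH$ with $k$ odd. Oddness makes $H\,K_kH$ the derivative of a small function:
$$
H(x)K_kH(x)=\int_0^\infty k(t)\big[H(x)H(x+t)-H(x-t)H(x)\big]\mathrm dt=J_0'(x),
$$
where
$$
J_0(x)=\int_0^\infty k(t)\int_{x-t}^xH(y)H(y+t)\,\mathrm dy\,\mathrm dt,
\qquad \|J_0\|\le C\epsilon^4.
$$

Set $J=-\chi_1'H-\chi_1'''G-2J_0$. By (6), this function is Lipschitz, $\|J\|\le C\epsilon^4$, and
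$$
\epsilon^4\|\chi_1^{(4)}\|\le C\epsilon^{6-(5-s)_+}=C\epsilon^p.
$$
Hence (3) reads
$$
\chi_1\circ\operatorname{rd}-\chi_1=J'+O(\epsilon^p).
$$
In particular, $\|J'\|\le C\epsilon^3$. With $\chi_2=\chi[J]$, equations (4) and (8) show that the function in (7) equals
$$
(K-K_g)(\operatorname{err}+J')+K(\chi_2\circ\operatorname{rd}-\chi_2)+O(\epsilon^p).
$$
The first term is $O(\epsilon^{s+1})$. The second is $O(\epsilon^6)$, again by Lemma 2(ii) and (6). ∎

**Theorem 1.** *Suppose $\mathbb E|X|^3<\infty$ and $f$ has smoothness $s\ge1$. With $p$ as in (1), for all $n\ge1$ and $\epsilon\le\epsilon_0$,*
$$
B_n(\epsilon)\le C\big(a_n\epsilon^2+n\epsilon^p\big),\qquad
M_n(\epsilon)\le(1+C\epsilon)\,\epsilon\sqrt{n/3}+Cn\epsilon^p.
$$

*Proof.* Take $\chi$ from Lemma 4 and put
$$
\zeta_j=\operatorname{err}(S_{j-1}+X_j)+\chi(S_j)-\chi(S_{j-1}).
$$
Then $\sum_{j\le n}\zeta_j=R_n+\chi(S_n)-\chi(0)$. By (7), the conditional mean of $\zeta_j$ given $X_1,\dots,X_{j-1}$ is $O(\epsilon^p)$. Consequently
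$$
\mathbb E[R_n]=\chi(0)-\mathbb E[\chi(S_n)]+O(n\epsilon^p).\tag{9}
$$

Write $\|\cdot\|_2$ for the root mean square. Lemma 2(iii) and (5) give $\|\zeta_j\|_2\le\epsilon/\sqrt3+C\epsilon^2$. Subtracting conditional means makes the $\zeta_j$ orthogonal without increasing their norms. Therefore
$$
\|R_n+\chi(S_n)-\chi(0)\|_2\le\sqrt n\,(\epsilon/\sqrt3+C\epsilon^2)+Cn\epsilon^p.
$$
Since $S_n=T_n+R_n$, equation (5) also gives
$$
\|\chi(S_n)-\chi(0)\|_2\le C\epsilon^2\big(a_n+(\nu-1)\|R_n\|_2\big).\tag{10}
$$
For small $\epsilon$, the term containing $\|R_n\|_2$ can be absorbed, which proves the bound on $M_n$. Substituting that bound in (10) and using (9) proves the bound on $B_n$. ∎

## 4 Lower bounds

### 4.1 Periodic sets with a persistent bias

Suppose $\mathbb F$ has period $L$. The rounded sum modulo $L$ is a Markov chain on a finite set. Let $S\in\mathbb F\cap[0,L)$ have a stationary law of this chain and be independent of $X$. Put
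$$
Y=S+X,\qquad v=\mathbb E[\operatorname{err}(Y)].
$$
We call $v$ a *drift* of $\mathbb F$. Our estimates hold for every choice of stationary law.

**Lemma 5.** *If a periodic set in $\mathcal F_\epsilon$ has drift $v$, then $B_n(\epsilon)\ge n|v|$ for every $n\ge1$.*

*Proof.* Starting from $S$, the expected total error after $n$ additions is $nv$. Some deterministic starting point $x_0$ therefore gives an expected error of modulus at least $n|v|$. Replace $\mathbb F$ by $\mathbb F-x_0$. ∎

The construction mixes three gap lengths. This lets us prescribe the local second and fourth moments of the error separately, and we place their oscillations a quarter period apart.

**Lemma 6.** *There are absolute constants $H_0,G_0,\alpha>0$ with the following property. For each fixed $\xi>0$ there are sets $\mathbb F_\epsilon\in\mathcal F_\epsilon$ of period $L=2\pi/\xi$ such that, as $\epsilon\to0$,*
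$$
\epsilon^{-2}H\to\bar H:=H_0+\alpha\cos\xi x,\qquad
\epsilon^{-4}G\to\bar G:=G_0+\alpha\sin\xi x
$$
*in the weak-star topology of $L^\infty(\mathbb R/L\mathbb Z)$.*

*Proof.* On a gap of length $2\epsilon t$, the average of $(\epsilon^{-2}H,\epsilon^{-4}G)$ is $(t^2/6,t^4/120)$. The choices $t=1,\frac12,\frac13$ give three distinct points on a parabola, and hence a nondegenerate triangle. Let $(H_0,G_0)$ be its centroid. Choose $\alpha$ so that the closed disc of radius $\alpha$ about this point lies in the interior of the triangle. The barycentric coordinates $\lambda_1(x),\lambda_2(x),\lambda_3(x)$ of $(\bar H(x),\bar G(x))$ are then continuous and bounded away from zero.

Divide $[0,L]$ into $\lceil\epsilon^{-1/2}\rceil$ equal blocks. Cut the block with left endpoint $x$ into three pieces in the proportions $\lambda_j(x)$. Cut the $j$-th piece into the fewest equal gaps of length at most $2\epsilon/j$, and extend periodically.

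Each piece has length of order $\sqrt\epsilon$, so its gaps have length $(2\epsilon/j)(1+O(\sqrt\epsilon))$. The average of $(\epsilon^{-2}H,\epsilon^{-4}G)$ on the block is thus $(\bar H(x),\bar G(x))+O(\sqrt\epsilon)$. These functions are uniformly bounded and the blocks shrink, so the claimed convergence follows. ∎

**Lemma 7.** *Fix $\xi>0$, let $v$ be a drift of the set $\mathbb F_\epsilon$ in Lemma 6, and put $\gamma=\varphi(\xi)/(1-\varphi(\xi))$. As $\epsilon\to0$:*

*(i) if $f$ has integrable weak derivatives up to order three, then*
$$
v=-\alpha^2\xi^3\operatorname{Im}(\gamma)\,\epsilon^4+o(\epsilon^4);
$$

*(ii) if $f$ is even and has integrable weak derivatives up to order five, then*
$$
v=\alpha^2\xi^5\gamma\,\epsilon^6+o(\epsilon^6).
$$

*Proof.* Let $r=3$ in case (i) and $r=5$ in case (ii). The operators below act on functions of period $L$, and $\langle\cdot\rangle$ denotes the average over a period. Constants may depend on $\xi$.

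Since $f$ is continuous, it is bounded away from zero on an interval. Some convolution power of $f$, wrapped onto the circle, is therefore bounded away from zero everywhere. It follows that the wrapped powers $f^{*j}$ converge geometrically in $L^1$ to the uniform density. We may thus define
$$
Qw=\sum_{j\ge1}\big(K^jw-\langle w\rangle\big),\qquad\text{so that}\qquad (I-K)Qw=Kw-\langle w\rangle.
$$

Placing derivatives on the first factor of $f^{*j}=f*f^{*(j-1)}$ shows that the kernel of $Q$ has $r$ integrable derivatives on the circle. Hence $Q$ maps $L^\infty$ boundedly into $C^r$. It also turns bounded weak-star convergence into convergence in $C^r$, because the derivatives converge pointwise and are equicontinuous. Note that $Qe^{i\xi x}=\gamma e^{i\xi x}$ and $Q1=0$.

Put $\Delta(u)=\mathbb E[u(\operatorname{rd}(Y))-u(Y)]$. Stationarity gives $\Delta(u)=\mathbb E[(I-K)u(S)]$. Taking $u=Qw$ yields the exact identity
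$$
\mathbb E[w(Y)]=\langle w\rangle+\Delta(Qw).\tag{11}
$$
By Lemma 2(ii), $|\Delta(u)|\le C\epsilon^2\|u\|_{C^2}$. For bounded $w$ and Lipschitz $J$, identity (11) and $Q(J')=(QJ)'$ then give
$$
|\mathbb E[w(Y)]-\langle w\rangle|\le C\epsilon^2\|w\|,\qquad
|\mathbb E[J'(Y)]|\le C\epsilon^2\|J\|.
$$
Applying these estimates to the terms of (2), we find that
$$
z_\epsilon\to z\text{ in }C^2
\quad\Longrightarrow\quad
\epsilon^{-2}\Delta(z_\epsilon)\to2\langle z''\bar H\rangle.\tag{12}
$$

Now take $w=\operatorname{err}=-H'$ in (11). We obtain $v=\epsilon^2\Delta(u_\epsilon)$, where
$$
u_\epsilon=-\epsilon^{-2}(QH)'\ \longrightarrow\ u=-(Q\bar H)'=\alpha\xi\operatorname{Im}(\gamma e^{i\xi x})
\quad\text{in }C^{r-1}.
$$
By (12), $\epsilon^{-4}v\to2\langle u''\bar H\rangle=-\alpha^2\xi^3\operatorname{Im}\gamma$. This proves (i).

For (ii), apply (11) once more, with $w=u_\epsilon\circ\operatorname{rd}-u_\epsilon$. This gives
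$$
v=\epsilon^2\langle w\rangle+\epsilon^2\Delta(Qw).\tag{13}
$$
The kernel of $Q$ is now even, so its third derivative is odd. Therefore
$$
\langle u_\epsilon''H\rangle=-\epsilon^{-2}\langle H\,(QH)'''\rangle=0
$$
for every $\epsilon$. Also, $\gamma$ is real and $u=\alpha\xi\gamma\sin\xi x$. Averaging (3) and using $u_\epsilon\to u$ in $C^4$, we get
$$
\epsilon^{-4}\langle w\rangle\to2\langle u^{(4)}\bar G\rangle=\alpha^2\xi^5\gamma.
$$

It remains to estimate the last term of (13). By (2),
$$
\epsilon^{-2}Qw\ \longrightarrow\ z=-\big(Q(u'\bar H)\big)'+2Q(u''\bar H)\quad\text{in }C^2.
$$
Since $\bar H$ is even, $u$ is odd and $Q$ preserves parity, $z$ is odd. Thus $\langle z''\bar H\rangle=0$, and (12) gives $\Delta(Qw)=o(\epsilon^4)$. Substitution in (13) proves (ii). ∎

### 4.2 A single change of spacing

The term $a_n\epsilon^2$ has a different source. The sum picks up a bias of order $\epsilon^2$ whenever it passes near a point where the spacing changes. When $\mu=0$, this resembles the mechanism of skew Brownian motion (Harrison & Shepp, 1981).

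**Lemma 8.** *If $s>1$, then $B_n(\epsilon)\ge c\,a_n\epsilon^2-Cn\epsilon^p$.*

*Proof.* Put $\eta=\min(1,s-1)>0$. For a point $b$ to be chosen, let
$$
\mathbb F=\{b+2\epsilon j:j\ge0\}\cup\{b-2\epsilon^2j:j\ge1\}.
$$
Averaging $H$ over the gaps to the right of $b$ shows that
$$
H=\tfrac{\epsilon^2}{6}\mathbf 1_{(b,\infty)}+Z'+O(\epsilon^4)
$$
for a Lipschitz function $Z$ with $\|Z\|\le C\epsilon^3$.

Take $\chi$ from Lemma 4 and put $\psi=\chi[\mathbf 1_{(b,\infty)}]$. By Lemma 3(i) and (6), the oscillation of $\chi[Z']$ is $O(\epsilon^{2+\eta})$. Using (5) for the terms of size $\epsilon^4$, we obtain
$$
\mathbb E[\chi(T_n)]-\chi(0)=-\tfrac{\epsilon^2}{6}\big(\mathbb E[\psi(T_n)]-\psi(0)\big)+O(a_n\epsilon^{2+\eta}).
$$
By (4), $(K-I)\psi(x)=-g(b-x)$. Hence
$$
\mathbb E[\psi(T_n)]-\psi(0)=-\Gamma(b),\qquad\text{where}\qquad
\Gamma(b)=\sum_{j=0}^{n-1}\mathbb E[g(b-T_j)].
$$

By (6), $\|\chi'\|\le C\epsilon^{1+\eta}$. Theorem 1 therefore allows us to replace $S_n$ by $T_n$ in (9) at a cost of $O(\epsilon^{2+\eta}\sqrt n+n\epsilon^p)$. Thus
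$$
\mathbb E[R_n]=-\tfrac{\epsilon^2}{6}\Gamma(b)+O\big(\epsilon^{2+\eta}\sqrt n+n\epsilon^p\big),\tag{14}
$$
uniformly in $b$.

For any $\ell>0$,
$$
\int_{-\ell}^{\ell}\Gamma(b)\,\mathrm db\ge\sum_{j=1}^n\mathbb P[|T_j|\le\ell]-Cn\epsilon^s.
$$
Take $\ell=2a_n\mathbb E[X^2]^{1/2}$. By Chebyshev's inequality, the first probability is at least $3/4$. If $\mu=0$, all of them are. In either case, some $b$ satisfies $\Gamma(b)\ge c\,a_n-Cn\epsilon^s$.

If $\mu=0$, the error $\epsilon^{2+\eta}\sqrt n$ in (14) is absorbed by the main term for small $\epsilon$. If $\mu\ne0$, then for any $\delta>0$,
$$
\epsilon^{2+\eta}\sqrt n\le\delta\epsilon^2+\delta^{-1}n\epsilon^{2+2\eta},
$$
and $2+2\eta=\min(4,2s)\ge p$. A sufficiently small fixed $\delta$ completes the proof. ∎

### 4.3 Two-sided bounds

**Lemma 9.** *Suppose that for every small $\epsilon$, some periodic set in $\mathcal F_\epsilon$ has drift $|v|\ge c\epsilon^p$. Then, uniformly in $n\ge1$ and small $\epsilon$,*
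$$
B_n(\epsilon)\asymp a_n\epsilon^2+n\epsilon^p,\qquad
M_n(\epsilon)\asymp\epsilon\sqrt n+n\epsilon^p.\tag{15}
$$
*Moreover, there are constants $0<c_1<C_1$ such that*
$$
\begin{aligned}
M_n(\epsilon)&<M_n^{\rm SR}(\epsilon)&&\text{if }n\le c_1\epsilon^{2-2p},\\
M_n(\epsilon)&>M_n^{\rm SR}(\epsilon)&&\text{if }n\ge C_1\epsilon^{2-2p}.
\end{aligned}\tag{16}
$$

*Proof.* Theorem 1 gives the upper bounds, and Lemma 5 gives $M_n\ge B_n\ge cn\epsilon^p$. If $s=1$, then $p=2$ and $n\epsilon^p\ge a_n\epsilon^2$. If $s>1$, Lemma 8 gives
$$
c\,a_n\epsilon^2\le B_n+Cn\epsilon^p\le C'B_n.
$$

On $2\epsilon\mathbb Z$, the errors are independent and have variance $\epsilon^2/3+O(\epsilon^3)$ by Lemma 2(iii). Hence $M_n\ge c\epsilon\sqrt n$, which completes (15).

Finally,
$$
c\sqrt n\,\epsilon^{p-1}\le\frac{M_n(\epsilon)}{\epsilon\sqrt n}\le\frac1{\sqrt3}+C\epsilon+C\sqrt n\,\epsilon^{p-1}.
$$
By Lemma 2(iv), the corresponding ratio for stochastic rounding is $\sqrt{2/3}+O(\epsilon)$. This proves (16). ∎

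**Theorem 2.** *Suppose $\mathbb E|X|^3<\infty$. The following hold uniformly in $n\ge1$ and sufficiently small $\epsilon$.*

*(i) If $f$ is not even and its weak derivatives up to order three are functions integrable against $1+|x|$, then*
$$
B_n(\epsilon)\asymp a_n\epsilon^2+n\epsilon^4,\qquad M_n(\epsilon)\asymp\epsilon\sqrt n+n\epsilon^4.
$$

*(ii) If $f$ is even and its weak derivatives up to order five are functions integrable against $1+|x|$, then*
$$
B_n(\epsilon)\asymp\sqrt n\,\epsilon^2+n\epsilon^6,\qquad M_n(\epsilon)\asymp\epsilon\sqrt n+n\epsilon^6.
$$

*The comparison (16) holds with $p=4$ in case (i) and $p=6$ in case (ii).*

*Proof.* Lemma 1(i) gives smoothness $3$ and $5$ respectively.

In case (i), $\varphi$ is not real, so $\operatorname{Im}\varphi(\xi)\ne0$ for some $\xi>0$. For this $\xi$,
$$
\operatorname{Im}\gamma=\frac{\operatorname{Im}\varphi(\xi)}{|1-\varphi(\xi)|^2}\ne0.
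$$
In case (ii), choose any $\xi>0$ with $\varphi(\xi)\ne0$, so that $\gamma\ne0$. In both cases Lemma 7 supplies the drift required by Lemma 9. ∎

For standard normal summands, the chain modulo $L$ is irreducible. The ergodic theorem and Lemma 7(ii) show that, on the sets of Lemma 6, almost surely
$$
\lim_{n\to\infty}\frac{S_n}{n}=\left[\frac{\alpha^2\xi^5}{e^{\xi^2/2}-1}+o(1)\right]\epsilon^6.
$$
For small $\epsilon$, the rounded sum therefore tends to $+\infty$, although the exact sum is recurrent.

## 5 Example

We now show that the dependence on $s$ in Theorem 1 is also optimal. Consider the densities
$$
f(x)\propto\big(1-(x-\mu)^2\big)^{s-1},\qquad |x-\mu|<1.\tag{17}
$$
The case $s=1$ is the uniform law. The case $s=3/2$ is the semicircle law used as an example by Chen (2021).

**Theorem 3.** *Let $s\ge1$, $\mu\in\mathbb R$, and let $f$ be given by (17). Then (15) and (16) hold with $p=\min(s+1,4)$ if $\mu\ne0$, and with $p=\min(s+1,6)$ if $\mu=0$.*

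*Proof.* By Lemma 1(ii), $f$ has smoothness $s$. If $p<s+1$, Theorem 2 applies. Otherwise, by Lemma 9, it suffices to find a drift of order $\epsilon^{s+1}$. We use
$$
\mathbb F=L\big(\{x_1,x_2,x_3\}+\mathbb Z\big),\qquad
(x_1,x_2,x_3)=\big(0,\tfrac12,\tfrac56\big),\qquad \tfrac\epsilon2\le L\le\epsilon.
$$

The proportions of a period rounded to the three residue classes are $(w_1,w_2,w_3)=(\frac13,\frac5{12},\frac14)$. The indicator of the $j$-th region, minus $w_j$, has a primitive bounded by $L$. By Lemma 2(i), every transition probability into class $j$ is $w_j+O(L)$. The same is then true of its stationary probability.

Let $e_k$ be the Fourier coefficients of the error function for $L=1$. That function has mean zero and slope $-1$. It has jumps of sizes $\frac12,\frac13,\frac16$ at $\frac14,\frac23,\frac{11}{12}$. Hence, for $k\ne0$,
$$
2\pi ik\,e_k=\tfrac12e^{-\pi ik/2}+\tfrac13e^{-4\pi ik/3}+\tfrac16e^{-11\pi ik/6}.
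$$
Its Fourier series converges boundedly, so
$$
K\operatorname{err}(Lx_j)=L\sum_{k\ne0}e_k\,e^{2\pi ikx_j}\varphi(2\pi k/L).
$$

Poisson's integral for the Bessel function $J_{s-1/2}$ and the expansion of that function at infinity (Watson, 1944) give
$$
\varphi(t)=\kappa\,e^{i\mu t}t^{-s}\cos(t-\pi s/2)+O(t^{-s-1})\qquad(t\to+\infty)
$$
for a constant $\kappa>0$. Set $d_k=e_k\sum_jw_je^{2\pi ikx_j}$, so that $d_k=O(1/|k|)$. Averaging over the stationary law yields
$$
v=\kappa(2\pi)^{-s}L^{s+1}\Psi(2\pi/L)+O(L^{s+2}),\tag{18}
$$
where
$$
\Psi(t)=2\operatorname{Re}\sum_{k\ge1}d_k\,k^{-s}e^{i\mu kt}\cos(kt-\pi s/2).
$$
This series converges uniformly, so $\Psi$ is almost periodic.

We claim that $\Psi$ is not identically zero. Direct computation gives
$$
d_1=\frac1{2\pi i}\cdot\frac{(\sqrt3-2)-i(5-2\sqrt3)}{12}\cdot\frac{1-3\sqrt3\,i}{24},
\qquad
\operatorname{Re}d_1=\frac{4\sqrt3-7}{288\pi}\ne0.
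$$
If $\mu=0$, the component of $\Psi$ at frequency one is $2\operatorname{Re}(d_1)\cos(t-\pi s/2)$, which is nonzero. If $\mu\ne0$, the frequencies are $\pm k(\mu+1)$ and $\pm k(\mu-1)$. Since $|\mu+1|\ne|\mu-1|$, the smallest positive frequency occurs exactly once, and its coefficient has modulus $|d_1|/2$. This proves the claim.

By almost periodicity, every sufficiently long interval contains a point where $|\Psi|\ge\|\Psi\|/2$. As $L$ ranges over $[\epsilon/2,\epsilon]$, the argument $2\pi/L$ covers an interval of length $2\pi/\epsilon$. For every small $\epsilon$, equation (18) therefore gives some $L$ with $|v|\ge c\epsilon^{s+1}$. ∎

## 6 Conclusions

Iterating the one-step bound of Chen (2021) gives the correct order of the worst-case bias for uniform summands. For the smoother laws of Theorems 2 and 3, it overestimates the bias of a long sum. The improvement stops at $\epsilon^4$ per addition for densities that are not even, and at $\epsilon^6$ for even ones. These rates determine, up to constant factors, how long round to nearest keeps its worst-case advantage over stochastic rounding.

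Our matching lower bounds cover the densities in those two theorems, and the constants depend on the density. We have not treated higher moments of the sum, dependent summands, or a relative error bound $|\operatorname{err}(x)|\le\epsilon|x|$. Under a relative bound, the gaps may eventually exceed the summands, and a different analysis is needed.
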